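# Constraining Recurrent Signs Instead of Norms to Control Truncation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for truncated backpropagation through time (TBPTT) rely on gradient decay. Decay is usually either enforced by contraction, which rules out long-term memory, or assumed to hold in expectation. We show that in tanh recurrent networks it follows from a constraint on signs. Let the recurrent weights be nonnegative and of any size; such networks can run any finite automaton indefinitely. For bounded inputs from any finite hidden Markov source, we prove that at Lebesgue-almost every parameter the time-averaged gradient norm decays geometrically in the lag, uniformly in the sequence length. The result is sharp: it can fail on a dense set of offsets, for every moment above the first, and for signed weights. For arbitrary bounded inputs, we give a computable bound on the truncation error and show that a random shift of the offsets makes the expected truncation length polylogarithmic in the sequence length. Sampling this shift by bisection gives unbiased gradients of the shift-averaged loss, with a variance bound free of the weights and the sequence length. A variant of SGD then finds approximate Goldstein stationary points with no stability assumption.

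## 1 Introduction

Recurrent neural networks (RNNs) on long sequences are trained by cutting backpropagation off after a number of lags. The resulting gradient is useful only if the discarded terms are small.

Contraction guarantees this, but it also forces the network to forget (Miller and Hardt, 2019). Aicher, Foti and Fox (2019) observed that trained networks need not be contractive, and yet their gradients decay geometrically *in expectation* over the time index. Taking this as an assumption, they bounded the bias of TBPTT and chose the truncation adaptively. They left two problems open: how to restrict the parameters so that the assumption holds, and which norm should replace the Euclidean norm in the bias bound.

We address both problems for the simple tanh RNN by requiring the recurrent weights to be nonnegative. Their size is unrestricted, so the network may be unstable, have many attractors, and remember forever. The constraint helps because every hidden unit becomes a bounded increasing function of a common offset. Such a function can be very steep, but only on a proportionally small set. We prove the following.

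1. For bounded inputs from a finite hidden Markov source, geometric decay in expectation holds at almost every nonnegative network (Theorem 1). The exceptional set, the first moment and the sign constraint are all unavoidable (Theorem 2).
2. For any bounded inputs, a weighted norm of the backpropagated gradient never increases with the lag and bounds the whole truncation error. After a random shift of the offsets, it reaches tolerance $\epsilon$ within $O(\log T\log(T/\epsilon))$ lags in expectation, with a constant polynomial in the width, the weights and the inverse size of the shift (Theorem 3).
3. For any bounded inputs and any initialization, a variant of SGD reaches an approximate Goldstein stationary point in a number of steps that does not depend on the weights or on $T$. Each step takes polynomial time in exact arithmetic (Theorem 4).

Section 2 fixes notation and reviews earlier work. Section 3 states the theorems, and Section 4 describes the gradient estimator and its cost. All proofs are in the Supplement.

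## 2 Background

We study the simple RNN with $n$ hidden units,

$$a_t=Wh_{t-1}+Ux_t+v+b\mathbf 1,\qquad h_t=\tanh(a_t),\tag{1}$$

started from a fixed $h_0\in[-1,1]^n$. The parameters are $\theta=(W,U,v)$. The scalar *shift* $b$ could be absorbed into the offset $v$; we display it because we will average over it. The network is *nonnegative* if every entry of $W$ is. The signs of $U$ and $v$ are free. Two examples show what this class contains.

**Finite Automata:** Given an automaton with transition map $\tau$ and one-hot inputs, use one unit for each pair $(q,x)$ of a state and a token, with

$$a_{t,(q,x)}=\gamma\Big(\sum_{(q',x'):\,\tau(q',x')=q}\frac{1+h_{t-1,(q',x')}}2+\mathbb 1\{x_t=x\}-\frac32\Big)+b .$$

One more unit, on at time $0$ and with pre-activation $-\gamma/2+b$ afterwards, is added to the sum for the start state. Suppose $\gamma\ge8$, $ne^{-\gamma/2}\le1/8$ and $|b|\le1$. By induction, every pre-activation has magnitude at least $\gamma/4$, and the only positive one names the transition just taken. Thus parity, for example, is computed forever on a whole interval of shifts.

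**Doubled RNNs:** Write a signed matrix as $W=W^+-W^-$ with $W^\pm\ge0$. At $b=0$, the vector $(h_t,-h_t)$ follows a nonnegative RNN with recurrent matrix $\left(\begin{smallmatrix}W^+&W^-\\W^-&W^+\end{smallmatrix}\right)$. This is a standard embedding (Enciso, Smith and Sontag, 2006). Every simple RNN is therefore a point of our class. Its behavior need not survive a shift, and it may lie in the exceptional set of Theorem 1.

### 2.1 Training RNNs

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. Inequalities and absolute values of vectors and matrices are entrywise.

The loss is $\mathcal L=\frac1T\sum_{s=1}^T\mathcal L_s(h_s)$. Each $\mathcal L_s$ includes a fixed readout, is continuously differentiable, and satisfies $|\partial\mathcal L_s/\partial h_{s,i}|\le\ell_i$ on $[-1,1]^n$. Set

$$G=\sum_i\ell_i>0,\qquad M=\sup_t\big(n+1+\|x_t\|^2\big)^{1/2}<\infty .$$

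For a given $s$, backpropagation computes the row vectors $\lambda_k=\partial\mathcal L_s/\partial a_{s-k}$ and returns

$$\nabla_\theta\mathcal L_s=\sum_{k=0}^{s-1}g_k,\qquad g_k=\lambda_k^\top\,(h_{s-k-1}^\top,\,x_{s-k}^\top,\,1),\qquad\|g_k\|\le M\|\lambda_k\|_1 .\tag{2}$$

TBPTT keeps only the first terms of this sum. With $D_t=\operatorname{diag}(\operatorname{sech}^2a_t)$, define

$$J_{r,k}=\frac{\partial a_{r+k}}{\partial a_r}=WD_{r+k-1}\cdots WD_r,\qquad A_k(T)=\frac1T\sum_{r=1}^T\|J_{r,k}\|_\infty .$$

We say that the network has *geometric decay in expectation* on an infinite input sequence if there are $C<\infty$ and $\beta<1$ with

$$A_k(T)\le C\beta^k\quad\text{for all }k\ge0\text{ and }T\ge1.\tag{3}$$

As in Aicher et al. (2019), the expectation is over a uniform time index. Their assumption is phrased through ratios of consecutive lags, but their bias bound uses it only through a geometric envelope such as (3). Indeed $\|\lambda_k\|_1\le G\|J_{s-k,k}\|_\infty$, so under (3), discarding the lags $k\ge K$ changes $\nabla\mathcal L$ by at most $MGC\beta^K/(1-\beta)$ for every $T$.

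### 2.2 Earlier Gradient Bounds

The classical bound $\|J_{r,k}\|_\infty\le\|W\|_\infty^k$ gives decay only for networks that forget (Bengio, Simard and Frasconi, 1994; Pascanu, Mikolov and Bengio, 2013). Without contraction, the general Lipschitz bounds on the loss grow exponentially with $T$ (Ribeiro et al., 2020).

Later analyses of truncated training keep a stability hypothesis, either near a target trajectory (Massé and Ollivier, 2020) or along the training inputs (Schiller et al., 2026). Random truncation removes the bias (Tallec and Ollivier, 2017), but its variance bounds again assume decay (Beatson and Adams, 2019). Contraction of typical trajectories does not suffice either: it does not even make stationary averages differentiable (Fu, 2026).

Monotone dynamics have a long history. Typical trajectories of autonomous monotone systems approach equilibria or cycles (Hirsch, 1989; Poláčik and Tereščák, 1992), and sufficiently mixing random ones synchronize (Flandoli, Gess and Scheutzow, 2017). These results do not control the *mean* of a derivative, which can be dominated by exponentially rare times.

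We borrow the idea of averaging over a monotone parameter from random Schrödinger operators (Wegner, 1981; Simon and Wolff, 1986). Properties that hold almost everywhere but fail on a dense set are also familiar there (del Rio, Makarov and Simon, 1994).

## 3 Theory

Our main tool is the sensitivity to the shift, $z_t=\partial a_t/\partial b$. It is a single vector, computed during the forward pass by

$$z_1=\mathbf 1,\qquad z_t=\mathbf 1+WD_{t-1}z_{t-1}.\tag{4}$$

When $W\ge0$, nothing cancels in (4), so $z_t$ dominates the contributions of all lags at once.

### 3.1 Geometric Decay for Almost All Parameters

A *finite source* generates inputs by $(q_t,x_t)=S(q_{t-1},\omega_t)$. Here the $\omega_t$ are i.i.d., the states $q_t$ lie in a finite set, $q_0$ is fixed, and the $x_t$ are uniformly bounded. This covers bounded i.i.d. inputs, $n$-gram models, hidden Markov models and copy tasks of bounded length. No irreducibility is required.

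**Theorem 1 (Geometric Decay).** *Let $W\ge0$, let $U$, $v$ and $h_0$ be arbitrary, and let the inputs come from a finite source. For Lebesgue-almost every $b$, property (3) holds with probability one. The constants $C$ and $\beta$ may depend on the parameters and on the input sequence.*

By Fubini's theorem, the same holds at $b=0$ for almost every $\theta$ in the convex set $\{W\ge0\}$, and for almost every $\theta$ in that set with a prescribed sparsity pattern of $W$. The theorem assumes no contraction, uniqueness of the attractor, or continuous noise.

The proof has three parts. Averaging over $b$ shows that the network contracts on average along its own trajectory. Monotonicity then upgrades this to a large deviation bound that is uniform on an interval of shifts. Finally, on the exponentially rare windows where contraction fails, the Jacobian may be huge, but its integral over $b$ is bounded.

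**Theorem 2 (Sharpness).** *Each of the following occurs, with probability one, for some network with bounded i.i.d. inputs.*

*(a) One unit, $W>0$, and a finite alphabet: for every $b$ in a dense $G_\delta$ subset of an interval, $\liminf_TA_k(T)\ge1.3^k$ for infinitely many $k$.*

*(b) One unit, $W>0$, and any prescribed $p>1$: for each $|b|\le1$, $\liminf_T\frac1T\sum_{r\le T}\|J_{r,k}\|_\infty^p\ge2^k$ for all $k$.*

*(c) Four units with signed weights: for each $|b|\le1$, $\liminf_TA_k(T)\ge1.3^k$ for all $k$.*

**Can the decay rate be estimated and reused?** In example (a), the shifts satisfying (3) have full measure and empty interior. Constants $(C,\beta)$ that are valid at one parameter can thus be invalid at arbitrarily close parameters. This motivates a bias bound that involves no decay rate.

### 3.2 TBPTT Bias Bounds

Aicher et al. (2019) suggested weighting each coordinate of the backpropagated gradient by its sensitivity to the parameters. For nonnegative networks, $z_t$ supplies such weights. For a given $s$, define

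$$\Phi_k=\sum_{i=1}^n|\lambda_{k,i}|\,z_{s-k,i}\quad(0\le k<s),\qquad\Phi_s=0 .$$

Let $W_{\max}$ be the largest entry of $W$.

**Theorem 3 (Bias Bound).** *Let $W\ge0$, let $x_{1:T}$ be any sequence, and let $s\le T$. At every parameter, $\Phi_k$ is nonincreasing in $k$, and*

$$\Big\|\nabla_\theta\mathcal L_s-\sum_{k<K}g_k\Big\|\le M\Phi_K\quad\text{for all }0\le K\le s .$$

*Hence truncating at $\kappa=\min\{k:M\Phi_k\le\epsilon\}$ has error at most $\epsilon$. If $b$ is uniform on $[-\sigma,\sigma]$, then*

$$\mathbb E_b[\kappa]\le2+\Big(1+\frac{nW_{\max}}\sigma\Big)(1+\log T)\,\log\Big(e+\frac{TGM}{\sigma\epsilon}\Big).$$

The error bound holds for each sample, and it is known as soon as backpropagation reaches lag $K$. Only the bound on the truncation length uses the random shift.

### 3.3 SGD without Stability

A small bias is not enough for SGD, since the variance can still be exponential in the lag, as in Theorem 2(b). We control the variance by importance sampling the shift. Let

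$$\bar{\mathcal L}(\theta)=\frac1{2\sigma}\int_{-\sigma}^{\sigma}\mathcal L(\theta,b)\,db .$$

To remove the constraint, write $W_{ij}=\log(1+e^{V_{ij}})$ and, for the rest of this section and in Section 4, take $\theta=(V,U,v)$. This multiplies each coordinate of $g_k$ by a number in $(0,1]$, so the bound in (2) is preserved.

The loss has no useful smoothness constant, so we use Goldstein stationarity (Zhang et al., 2020). Let $\|\nabla\mathcal L(\theta)\|_\delta$ be the least norm in the convex hull of $\{\nabla\mathcal L(\theta',0):\|\theta'-\theta\|\le\delta\}$.

**Theorem 4 (SGD).** *Let $x_{1:T}$ be any sequence.*

*(a) At every $\theta$, the output $\hat g$ of Algorithm 1 satisfies*

$$\mathbb E\,\hat g=\nabla\bar{\mathcal L}(\theta),\qquad\mathbb E\|\hat g\|^2\le\Gamma^2:=80\,G^2M^2/\sigma^2 .$$

*(b) Let $\delta,\epsilon>0$ and $\sigma=\delta/(2\sqrt n)$. From any initialization, the method of Section 4.2 returns $\hat\theta$ with $\mathbb E\|\nabla\mathcal L(\hat\theta)\|_\delta\le\epsilon$ after*

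$$\lceil16\Gamma^2/\epsilon^2\rceil\cdot\lceil8G/(\delta\epsilon)\rceil$$

*calls to Algorithm 1.*

The product $GM$ is the usual gradient bound for a single feedforward layer. Recurrence of any strength and length therefore costs only a factor of order $1/\sigma$ in the root mean square. Part (b) concerns the original, unshifted loss.

For any architecture, one can instead smooth over a ball in all $P$ parameters and use function values (Flaxman, Kalai and McMahan, 2005). The standard second-moment bound is then of order $P^2G^2/\delta^2$. Ours is of order $PG^2/\delta^2$ when the input coordinates are of order one, at the price of more forward passes per sample.

## 4 Adaptive TBPTT

### 4.1 Computing the Gradients

For a given $s$, define the strictly increasing function

$$\mu(b)=\sum_i\ell_ih_{s,i}(b)+Gb/\sigma .$$

For an interval $I=[b_-,b_+]$, write

$$\mu(I)=\mu(b_+)-\mu(b_-),\qquad\operatorname{spread}(I)=\sum_{t\le s}\|a_t(b_+)-a_t(b_-)\|_\infty .$$

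> **Algorithm 1: Adaptive TBPTT with a sampled shift**
>
> 1. Draw $s$ uniformly from $\{1,\dots,T\}$ and set $I=[-\sigma,\sigma]$.
> 2. While $\operatorname{spread}(I)>1/4$, replace $I$ by one of its two halves, chosen with probability proportional to $\mu$.
> 3. Draw $b$ uniformly from $I$, and set $\pi=\mu(I)\big/\big(|I|\,\mu([-\sigma,\sigma])\big)$.
> 4. Run (1) and (4) up to time $s$ with shift $b$.
> 5. Draw $\zeta$ uniformly from $(0,1)$. Backpropagate until the first $K$ with $\Phi_K\le\zeta\Phi_0$.
> 6. Return $\displaystyle\hat g=\frac1{2\sigma\pi}\sum_{k<K}\frac{\Phi_0}{\Phi_k}\,g_k$.

Steps 2 and 3 steer the sample toward steep regions, in the spirit of boundary sampling for discontinuous models (Lee, Yu and Yang, 2018). Steps 5 and 6 are the reweighted truncation of Tallec and Ollivier (2017), with survival probabilities given by $\Phi_k$.

### 4.2 Updating the Parameters

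We use the clipped momentum method of Cutkosky, Mehta and Orabona (2023). Set $B=\lceil16\Gamma^2/\epsilon^2\rceil$, $R=\lceil8G/(\delta\epsilon)\rceil$, $\rho=\delta/(2B)$ and $\eta=\rho/(\Gamma\sqrt B)$.

Run $R$ blocks of $B$ steps, resetting $\Delta=0$ at the start of each block. In each step, evaluate $\hat g$ at a uniform point of the segment from $\theta$ to $\theta+\Delta$. Then move to $\theta+\Delta$, and replace $\Delta$ by the projection of $\Delta-\eta\hat g$ onto the ball of radius $\rho$. Return the starting point of a uniformly chosen block.

### 4.3 Runtime Analysis

The stopping rule of Theorem 3 is cheap. It adds one matrix-vector product to each forward step and one inner product to each backward step.

Algorithm 1 costs more. Since $\|z_t\|_\infty\le(1+\|W\|_\infty)^t$, step 2 ends after at most

$$1+\log_2(1+8\sigma s)+s\log_2(1+\|W\|_\infty)$$

bisections. Each needs a constant number of forward passes and $O(n)$ working memory. The worst-case time is thus quadratic in $T$. We assume exact arithmetic; resolving $b$ may take as many bits as there are bisections.

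## 5 Discussion

For simple RNNs on finite sources, a convex sign constraint yields geometric decay in expectation outside a null set of parameters, without limiting memory. For arbitrary bounded inputs, the same constraint gives a rigorous stopping rule for backpropagation and a gradient estimator of bounded variance.

Several limits remain. The constants in Theorem 1 are not explicit. We do not treat LSTMs or stacked layers with signed connections. Our forward passes use the current parameters, so stale hidden states in streaming training are not covered. We report no experiments, and it remains to be seen how much accuracy the sign constraint costs on real tasks.

# Supplementary Material

## A Proofs for Section 3

### A.1 Two Lemmas

When $W\ge0$, the update $a\mapsto W\tanh a+Ux+v+b\mathbf 1$ is nondecreasing in both $a$ and $b$. We use this repeatedly.

**Lemma 1.** *Let $W\ge0$. The following hold for every input sequence.*

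*(i) If $b'\ge b$, then $a_t(b')-a_t(b)\ge(b'-b)\mathbf 1$ for all $t\ge1$.*

*(ii) For every interval $I$, $\int_I\|z_t\|_\infty\,db\le|I|+2nW_{\max}$.*

*(iii) $\|J_{r,k}\|_\infty\le\|z_{r+k}\|_\infty\exp\big(-\sum_{t=r+1}^{r+k}1/\|z_t\|_\infty\big)$.*

*(iv) Suppose two trajectories, possibly with different shifts, satisfy $\|a_t-a_t'\|_\infty\le d_t$. Any product of copies of $W$ and matrices $D_t$ at distinct times then changes entrywise by a factor at most $\exp(2\sum d_t)$, where the sum is over those times.*

*Proof.* By (4), $z_t\ge\mathbf 1$, which gives (i).

For (ii), note that $\|z_t\|_\infty\le1+W_{\max}\sum_i\partial_bh_{t-1,i}$, and each $h_{t-1,i}$ is nondecreasing in $b$ with values in $[-1,1]$.

For (iii), we have $WD_{t-1}z_{t-1}=z_t-\mathbf 1\le(1-1/\|z_t\|_\infty)z_t$. Iterating gives

$$J_{r,k}\mathbf 1\le J_{r,k}z_r\le z_{r+k}\prod_{t=r+1}^{r+k}\big(1-1/\|z_t\|_\infty\big),$$

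and $\|J\|_\infty=\|J\mathbf 1\|_\infty$ for $J\ge0$.

Part (iv) holds because $\log\operatorname{sech}^2$ is $2$-Lipschitz and all factors are nonnegative. ∎

The second lemma is a standard uniform large deviation bound.

**Lemma 2.** *Let $\xi_{j+1}=F(\xi_j,\omega_j)$ be a Markov chain on a compact metric space, with i.i.d. $\omega_j$. Let $Y(\xi,\omega)$ be bounded, and let $F$ and $Y$ be continuous in $\xi$. Put $\bar Y(\xi)=\mathbb E\,Y(\xi,\omega)$. If $\int\bar Y\,d\nu<0$ for every stationary law $\nu$, then there are $c,C>0$ such that, from every starting point,*

$$\Pr\Big(\sum_{j<l}Y(\xi_j,\omega_j)\ge-cl\Big)\le Ce^{-cl}\quad\text{for all }l .$$

*Proof.* We claim that $\max_\xi\mathbb E_\xi\sum_{j<N}\bar Y(\xi_j)<0$ for some $N$. The maximum is attained by continuity. If the claim fails, take for each $N$ the expected occupation measure of the first $N$ steps from a maximizer. Any weak limit point is stationary, because the chain is Feller, and has $\int\bar Y\ge0$. This is a contradiction.

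The sums over consecutive blocks of $N$ steps are therefore bounded, with conditional means below a negative constant. Azuma's inequality gives the result. ∎

### A.2 Proof of Theorem 1

Define $\Psi_\beta(r)=\sum_{k\ge0}\beta^{-k}\|J_{r,k}\|_\infty$. It suffices to show that for almost every $(b,\omega)$ there is $\beta<1$ with

$$\sup_T\frac1T\sum_{r=1}^T\Psi_\beta(r)<\infty .\tag{5}$$

We may restrict all shifts to a bounded interval. Every pre-activation then lies in a fixed compact cube $Q$.

A *box* is a set $P=\{a:p^-\le a\le p^+\}\subset Q$, written $[p^-,p^+]$. A *configuration* consists of an integer $m\ge1$ and rationals $b_0<b_1<b_2<b_3$. Given one, put $I=[b_1,b_2]$, and for $j\ge1$ define inner and outer boxes

$$P_j=[a_{jm}(b_1),a_{jm}(b_2)],\qquad P_j'=[a_{jm}(b_0),a_{jm}(b_3)] .$$

Let $\omega^{(j)}=(\omega_{jm+1},\dots,\omega_{jm+m})$. A source state $q$ and such a block $\omega$ determine $m$ inputs. Let $J^{(m)}(a,b)$ be the $m$-step Jacobian on these inputs, started from pre-activation $a$ with shift $b$. Set

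$$Y(P,q,\omega)=\log\Big(e^{-m}+\max_{a\in P,\ b\in I}\|J^{(m)}(a,b)\|_\infty\Big).$$

This function is bounded, continuous in the corners of $P$, and nondecreasing under inclusion of boxes. Associate with the configuration the event

$$\mathcal E=\Big\{\liminf_N\frac1N\sum_{j=1}^NY(P_j',q_{jm},\omega^{(j)})\le-1\Big\}.$$

**Step 1: for every input sequence and almost every $b$, some configuration with $b_1<b<b_2$ satisfies $\mathcal E$.**

Define

$$f_T(b)=\frac1T\sum_{t\le T}\|z_t(b)\|_\infty,\qquad f_T^*(b)=\sup_{0<\delta\le1}\frac1{2\delta}\int_{b-\delta}^{b+\delta}f_T .$$

By Lemma 1(ii) and the Hardy–Littlewood maximal inequality, the set $\{f_T^*>Z\}$ has measure at most $C/Z$ in any bounded interval, uniformly in $T$. Hence $\liminf_Tf_T^*(b)<\infty$ for almost every $b$.

Fix such a $b$, and fix $Z$ with $f_T^*(b)\le Z$ for infinitely many $T$. For $\delta\le1$, put $d_t=\|a_t(b+\delta)-a_t(b-\delta)\|_\infty$. Since $f_T$ is continuous, along these $T$ we have

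$$\sum_{t\le T}\|z_t(b)\|_\infty\le ZT,\qquad\sum_{t\le T}d_t\le2\delta ZT .\tag{6}$$

Take a configuration with $b-\delta<b_0<b_1<b<b_2<b_3<b+\delta$. A trajectory started in $P_j'$ with a shift in $I$ stays between $a_t(b-\delta)$ and $a_t(b+\delta)$. Lemma 1(iii) and (iv) then give

$$Y(P_j',q_{jm},\omega^{(j)})\le\log2+2\sum_{t=jm}^{jm+m-1}d_t+\log\|z_{jm+m}\|_\infty-\sum_{t=jm+1}^{jm+m}\frac1{\|z_t\|_\infty},$$

with $z_t$ evaluated at $b$. The term $\log2$ absorbs $e^{-m}$, because $\|z_t\|_\infty\ge1$.

Average over $1\le j\le\lfloor T/m\rfloor-1$. By (6) and Jensen's inequality, the average is at most

$$\log(2mZ)+4\delta Zm-m/Z+o(1).$$

Choosing $m$ with $\log(2mZ)-m/Z\le-2$, and then $\delta=1/(4Zm)$, proves the claim.

There are countably many configurations. We now fix one with $\Pr(\mathcal E)>0$ and prove (5) almost everywhere on $(b_1,b_2)\times\mathcal E$.

**Step 2: on $\mathcal E$, the inner boxes eventually stay in a closed set of contracting boxes.**

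The pairs $\xi_j=(P_j,q_{jm})$ form a Markov chain as in Lemma 2, in which the lower corner evolves with shift $b_1$ and the upper corner with shift $b_2$. The update preserves inclusion of boxes.

Call a state *good* if the chain started there almost surely has $\liminf_N\frac1N\sum_{j<N}Y\le-1$. Shrinking the box of a good state keeps it good.

Fix a grid of mesh less than $\min(b_1-b_0,\,b_3-b_2)$, and round $P_j$ outward to a grid box $\hat P_j$. By Lemma 1(i),

$$P_j\subset\hat P_j\subset P_j' .$$

Let $\mathcal C$ be the set of states $(P,q)$ for which $P$ lies in a grid box $\hat P$ with $(\hat P,q)$ good. There are finitely many grid boxes, so $\mathcal C$ is closed. All its states are good.

Start a copy of the chain from $(\hat P_j,q_{jm})$ at time $jm$, driven by the same noise. Its boxes remain inside the outer boxes. On $\mathcal E$, its averages of $Y$ therefore have lower limit at most $-1$. Consequently, if $(\hat P_j,q_{jm})$ is not good, then

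$$\Pr(\mathcal E\mid\omega_1,\dots,\omega_{jm})\le1-\alpha .$$

Here $\alpha>0$ is a minimum over the finitely many grid states that are not good.

By Lévy's zero–one law, this conditional probability tends to one almost surely on $\mathcal E$. So, almost surely on $\mathcal E$, we have $\xi_j\in\mathcal C$ for all large $j$. In particular, $\mathcal C$ is nonempty.

**Step 3: contraction fails with exponentially small probability, uniformly over $I$.**

By Birkhoff's theorem, every stationary law carried by $\mathcal C$ has $\int\bar Y\,d\nu\le-1$.

We claim that for some constant $L$, the function $\tilde Y=Y-L\operatorname{dist}(\cdot,\mathcal C)$ has negative mean under every stationary law. Otherwise there are stationary laws $\nu_L$ with

$$\int\bar Y\,d\nu_L\ge L\int\operatorname{dist}(\cdot,\mathcal C)\,d\nu_L .$$

A weak limit point as $L\to\infty$ would be stationary, be carried by $\mathcal C$, and have $\int\bar Y\ge0$. This is a contradiction.

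Lemma 2 now gives $c,C>0$ such that the events

$$\mathcal B_{j,l}=\Big\{\sum_{i=j}^{j+l-1}\tilde Y(\xi_i,\omega^{(i)})\ge-cl\Big\}$$

have probability at most $Ce^{-cl}$. These events do not depend on $b\in I$.

A trajectory started in $P_j$ with a shift in $I$ stays in the inner boxes, and $\tilde Y=Y$ on $\mathcal C$. By Step 2 and submultiplicativity, the following holds almost surely on $\mathcal E$, for all large $j$ and all $l\ge1$:

$$\text{if }\mathcal B_{j,l}\text{ fails, then }\max_{a\in P_j,\ b\in I}\|J^{(lm)}(a,b)\|_\infty\le e^{-cl}.\tag{7}$$

Here $J^{(lm)}$ is the Jacobian over the $lm$ steps following time $jm$.

**Step 4: integrating over the shift.**

Given $r$ and $k$, put $j=\lceil r/m\rceil$ and $l=\lfloor(r+k)/m\rfloor-j$, so that $l\ge k/m-2$. Let $\mathcal B(r,k)=\mathcal B_{j,l}$ if $l\ge1$, and let it be empty otherwise.

The steps outside complete blocks contribute a factor at most $(1+\|W\|_\infty)^{2m}$. By (7) and Lemma 1(iii), almost surely on $\mathcal E$, for all large $r$, all $k$ and all $b\in I$,

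$$\|J_{r,k}\|_\infty\le C'e^{-ck/m}+\|z_{r+k}(b)\|_\infty\,\mathbb 1_{\mathcal B(r,k)} .$$

Fix $\beta\in(e^{-c/m},1)$. Then $\Psi_\beta(r)\le C''+H(r)$ for all large $r$, where

$$H(r)=\sum_k\beta^{-k}\|z_{r+k}(b)\|_\infty\,\mathbb 1_{\mathcal B(r,k)} .$$

Lemma 1(ii) holds for every input sequence, and $\mathcal B(r,k)$ does not depend on $b$. Hence

$$\mathbb E\int_IH(r)\,db\le(|I|+2nW_{\max})\sum_k\beta^{-k}\Pr(\mathcal B(r,k)),$$

and the right side is bounded uniformly in $r$.

It follows that, for almost every $(b,\omega)$, each $H(r)$ is finite and, by Fatou's lemma, $\liminf_T\frac1T\sum_{r\le T}H(r)<\infty$. The finitely many early terms $\Psi_\beta(r)$ are also finite, because $\Psi_\beta(r)\le1+\beta^{-1}\|W\|_\infty\Psi_\beta(r+1)$. Therefore

$$\liminf_T\frac1T\sum_{r\le T}\Psi_\beta(r)<\infty\quad\text{almost everywhere on }I\times\mathcal E.\tag{8}$$

**Step 5: from the lower limit to the supremum.**

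Fix $b\in(b_1,b_2)$, and consider the chain $(a_{jm}(b),q_{jm})$. Call a state *regular* if, from that state, the averages $\frac1T\sum_{r\le T}\Psi_\beta(r)$ converge almost surely in $[0,\infty]$.

Apply Birkhoff's theorem for nonnegative functions to the sums of $\Psi_\beta$ over blocks of $m$ steps. It shows that almost every state is regular under any stationary law. Convergence along multiples of $m$ suffices here, because the terms are nonnegative.

Let $\mathcal R$ be a countable dense subset of the regular states. Every stationary law is carried by the closure of $\mathcal R$. Apply Lemma 2 to $\operatorname{dist}(\cdot,\mathcal R)-1/i$ for each integer $i\ge1$. By the Borel–Cantelli lemma, the chain almost surely comes arbitrarily close to $\mathcal R$ at arbitrarily late times.

By Lemma 1(i), $P_j$ contains the cube of radius $\min(b-b_1,\,b_2-b)$ about $a_{jm}(b)$. So, for arbitrarily large $j$, there is $a^*\in P_j$ with $(a^*,q_{jm})\in\mathcal R$.

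Almost surely, for every $j$ and every state in $\mathcal R$, the trajectory started from that state at time $jm$ has convergent averages of $\Psi_\beta$. Also, for every $j$, the event $\mathcal B_{j,l}$ almost surely fails for all large $l$.

On $\mathcal E$, take $j$ large and $a^*$ as above. By (7) and the convexity of $P_j$, the trajectory from $a^*$ approaches $a_t(b)$ exponentially fast. By Lemma 1(iv), the values of $\Psi_\beta(r)$ on the two trajectories agree up to one finite factor for all $r\ge jm$.

Thus, if the lower limit in (8) is finite, the averages from $a^*$ converge to a finite limit, and (5) follows. This holds almost surely on $\mathcal E$ for each fixed $b$. Fubini's theorem and (8) complete the proof. ∎

### A.3 Proof of Theorem 2

**Part (a).** Take $W=4$, $v=0$ and $|b|<0.01$. Let $u_t=Ux_t$ take the values $-5,-4.99,\dots,5$ and $20$, each with positive probability, with $\Pr(0)=1/2$ and $\Pr(20)=1/4$. The update is

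$$f_u(a)=4\tanh a+u+b .$$

Each $f_u$ is $4$-Lipschitz and has slope at least $3.9$ on $[-0.03,0.03]$. The map $f_0$ has a fixed point $a^\circ(b)$, continuous in $b$, with $|a^\circ(b)|<0.004$. The map $f_{20}$ sends $\mathbb R$ into $[15,25]$ and has slope less than $4^{-4}$ there. Its fixed point $y_0(b)$ is continuous and strictly increasing in $b$.

We first show that, for a dense set of $b$, some finite word of tokens sends $y_0(b)$ exactly to $a^\circ(b)$. Fix a closed subinterval $I$ of positive length. Define $y_{i+1}(b)=f_{u_i}(y_i(b))$, choosing $u_i$ so that the interval $y_{i+1}(I)$ has its midpoint within $0.005$ of zero. Each $y_i$ is strictly increasing.

If $i\ge1$ and $y_i(I)$ has length at most $0.05$, then it lies in $[-0.03,0.03]$, and the next interval is at least $3.9$ times as long. Some $y_i(I)$ with $i\ge1$ therefore has length above $0.05$ and contains $[-0.02,0.02]$. The intermediate value theorem gives $b\in I$ with $y_i(b)=a^\circ(b)$. Let $\mathsf w$ be the corresponding word.

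At this $b$, feed in $\lceil k/4\rceil+j_0$ copies of the token $20$, then $\mathsf w$, then $k$ zeros. Choose $j_0$, independently of $k$, with $10\cdot4^{|\mathsf w|-4(j_0-1)}<0.02$. From any starting state, the last $k+1$ pre-activations are then within $0.02$ of $a^\circ(b)$. The whole word has probability at least $c\,2^{-3k/2}$ for some $c>0$, and this exceeds $3^{-k}$ for large $k$.

Let $O_k$ be the set of $b$ for which some word of probability above $3^{-k}$ puts its last $k+1$ pre-activations in $(-0.03,0.03)$, from every starting state $h\in[-1,1]$. This set is open by compactness. We have shown that $\bigcup_{k\ge K}O_k$ is dense for every $K$, so $\bigcap_K\bigcup_{k\ge K}O_k$ is a dense $G_\delta$.

Almost surely, every word occurs with frequency equal to its probability. For $b\in O_k$, this gives $\liminf_TA_k(T)\ge(3.9/3)^k=1.3^k$.

**Part (b).** Take $W=U=\gamma\ge2$, $v=0$ and $x_t$ uniform on $[-2,2]$. For $|b|\le1$, the conditional probability of $|a_t|\le1$ given the past is $1/(2\gamma)$. On that event, $WD_t\ge0.4\gamma$. Hence

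$$\mathbb E\big[\|J_{r,k}\|_\infty^p\mid x_{1:r-1}\big]\ge\big((0.4\gamma)^p/(2\gamma)\big)^k,$$

which is at least $2^k$ when $\gamma$ is large. The strong law for bounded martingale differences, applied to each residue class of $r$ modulo $k$, transfers this bound to time averages.

**Part (c).** Fix $-1<c_1<c_2<c_3<c_4<1$. Take $W_{ij}=\gamma(-1)^j$, $U=\gamma\mathbf 1$, $v_i=-\gamma c_i$, $h_0=0$ and $x_t$ uniform on $[-3,3]$. Then $a_{t,i}=\gamma(y_t-c_i)+b$, where $y_1=x_1$ and

$$y_t=F(y_{t-1})+x_t,\qquad F(y)=\sum_{j=1}^4(-1)^j\tanh\big(\gamma(y-c_j)+b\big).$$

Since $|F|\le2$, the conditional density of $y_t$ equals $1/6$ on $[-1,1]$. As $\gamma\to\infty$, the function $F$ makes four transitions of height approaching $2$ in this interval, uniformly for $|b|\le1$. For large $\gamma$ we thus have $\int_{-1}^1|F'|\ge7.8$, and $|F'(y_t)|$ has conditional mean at least $1.3$.

Finally, $WD_t\mathbf 1=F'(y_t)\mathbf 1$, so $\|J_{r,k}\|_\infty\ge\prod_{t=r}^{r+k-1}|F'(y_t)|$. We conclude as in part (b). ∎

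### A.4 Proof of Theorem 3

For $k<s-1$, we have $\lambda_{k+1}=\lambda_kWD_{s-k-1}$. Nonnegativity and (4) give

$$\Phi_{k+1}\le|\lambda_k|\,WD_{s-k-1}z_{s-k-1}=|\lambda_k|\,(z_{s-k}-\mathbf 1)=\Phi_k-\|\lambda_k\|_1 .$$

The resulting inequality also holds for $k=s-1$, because $z_1=\mathbf 1$. Thus $\Phi_k$ is nonincreasing, and (2) yields

$$\|g_k\|\le M(\Phi_k-\Phi_{k+1}).\tag{9}$$

Summing over $k\ge K$ proves the error bound.

Next, $\|\lambda_k\|_1\ge\Phi_k/\|z_{s-k}\|_\infty$. Put $S_k=\sum_{j<k}\|z_{s-j}\|_\infty$. By the Cauchy–Schwarz inequality, for $k\ge1$,

$$\Phi_k\le\Phi_0\exp\Big(-\sum_{j<k}\frac1{\|z_{s-j}\|_\infty}\Big)\le\Phi_0\,e^{-k^2/S_k}.$$

Lemma 1(ii) gives $\mathbb E_bS_k\le kZ$, where $Z=1+nW_{\max}/\sigma$. Moreover,

$$\Phi_0\le\sum_i\ell_i\,\partial_bh_{s,i},\tag{10}$$

so $\mathbb E_b\Phi_0\le G/\sigma$.

Let $\Lambda=\log(e+TGM/(\sigma\epsilon))$. If $\kappa>k\ge1$, then either $\Phi_0>TG/\sigma$ or $S_k>k^2/\Lambda$. By Markov's inequality,

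$$\Pr(\kappa>k)\le\frac1T+\frac{Z\Lambda}k .$$

Summing over $1\le k<s$, and adding one for $k=0$, gives the stated bound. ∎

### A.5 Proof of Theorem 4

**Part (a).** Fix $s$. The possible final intervals in step 2 form a finite partition of $[-\sigma,\sigma]$, and an interval $I$ is reached with probability $\mu(I)/\mu([-\sigma,\sigma])$. So $\pi$ is exactly the density of $b$, and it is positive.

Fix $b$. If $\Phi_0=0$, then both $\hat g$ and $\nabla_\theta\mathcal L_s$ vanish. Otherwise, lag $k$ is kept with probability $\Phi_k/\Phi_0$, and $g_k=0$ whenever $\Phi_k=0$, by (9). Averaging over $\zeta$, then $b$, then $s$ gives $\mathbb E\,\hat g=\nabla\bar{\mathcal L}$.

On a final interval the spread is at most $1/4$. By (4) and Lemma 1(iv), $\mu'$ varies there by a factor at most $e^{1/2}<2$. Since $\mu([-\sigma,\sigma])\le4G$, inequality (10) gives

$$\pi\ge\frac{\mu'(b)}{8G}\ge\frac{\Phi_0}{8G}.$$

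When $\Phi_0>0$, we have $\Phi_{K-1}>\zeta\Phi_0$. Use (9), bound the last term of the next sum by one, and apply $1-y\le\log(1/y)$ to the others:

$$\Big\|\sum_{k<K}\frac{\Phi_0}{\Phi_k}g_k\Big\|\le M\Phi_0\sum_{k<K}\Big(1-\frac{\Phi_{k+1}}{\Phi_k}\Big)\le M\Phi_0\Big(1+\log\frac1\zeta\Big).$$

Hence $\|\hat g\|\le(4GM/\sigma)(1+\log(1/\zeta))$. Since $\mathbb E(1+\log(1/\zeta))^2=5$, the second-moment bound follows.

**Part (b).** We follow the argument of Cutkosky, Mehta and Orabona (2023). Consider one block, with steps $\Delta_i$, query points $w_i$ and estimates $\hat g_i$. Let $\bar g=\frac1B\sum_i\nabla\bar{\mathcal L}(w_i)$.

Each $w_i$ is uniform on its segment. So the expected change of $\bar{\mathcal L}$ over the block is $\mathbb E\sum_i\langle\hat g_i,\Delta_i\rangle$.

The projected update satisfies, simultaneously for all $\|u\|\le\rho$,

$$\sum_i\langle\hat g_i,\Delta_i-u\rangle\le\frac{\rho^2}{2\eta}+\frac\eta2\sum_i\|\hat g_i\|^2 .$$

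The right side has expectation at most $\rho\Gamma\sqrt B$. The errors $\hat g_i-\nabla\bar{\mathcal L}(w_i)$ are martingale differences, so their sum has expected norm at most $\Gamma\sqrt B$.

Take $u=-\rho\bar g/\|\bar g\|$, or $u=0$ if $\bar g=0$. Since $\rho B=\delta/2$, the expected change of $\bar{\mathcal L}$ over the block is at most

$$\frac\delta2\Big(-\mathbb E\|\bar g\|+\frac{2\Gamma}{\sqrt B}\Big).$$

The function $\bar{\mathcal L}$ varies by at most $2G$ over all parameters. Summing over the $R$ blocks, a uniformly chosen block has

$$\mathbb E\|\bar g\|\le\frac{4G}{\delta R}+\frac{2\Gamma}{\sqrt B}\le\epsilon .$$

Each $w_i$ lies within $\delta/2$ of the start $\hat\theta$ of its block. A shift $|b|\le\sigma$ amounts to moving $v$ by at most $\sigma\sqrt n=\delta/2$. Thus $\bar g$ is an average of gradients of the unshifted loss at points within $\delta$ of $\hat\theta$, and $\|\nabla\mathcal L(\hat\theta)\|_\delta\le\|\bar g\|$. ∎
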